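# Tight Tree-Width Bounds for Probabilistic Argumentation under the Constellation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constellation approach to probabilistic argumentation, one asks how likely it is that a set of arguments is an extension, or that an argument is accepted, when the presence of arguments and attacks is uncertain. For independent arguments and attacks, Popescu and Wallner (2024) showed that the first task under complete semantics is fixed-parameter tractable in the tree-width $k$. Their tables can have $2^{\Theta(k^2)}$ rows, and they left the second task for future work. We determine the dependence on $k$ for both tasks, under the same independence assumption.

Given $n$ arguments and a tree-decomposition of width $k$, we compute the probability of a complete extension with $O(3^k kn)$ arithmetic operations. Under the Strong Exponential Time Hypothesis, the base 3 cannot be lowered, even for approximation within a factor $2^n$. We compute the probability of credulous acceptance with $2^{O(3^k/\sqrt k)}n$ operations under stable semantics, and with $2^{O(4^k/\sqrt k)}n$ operations under admissible, complete, and preferred semantics. The last bound also holds for the probability of a preferred extension. Under the Exponential Time Hypothesis, $O$ cannot be replaced by $o$ in any of these exponents.

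## 1 Introduction

Computational argumentation studies how conclusions can be drawn from conflicting information. Its basic model is the argumentation framework (AF) of Dung (1995), a directed graph whose vertices are arguments and whose edges are attacks. A semantics selects sets of arguments, called extensions, that can be upheld together.

In many applications it is not known which arguments and attacks are present. The constellation approach (Li, Oren, and Norman 2011) gives each of them a probability, so that a probabilistic AF (PAF) describes a random subframework. The two central tasks are to compute the probability that a given set is an extension (P-Ext) and the probability that a given argument belongs to some extension (P-Acc). Under complete semantics both are $\mathrm{FP}^{\#\mathrm P}$-complete (Fazzinga, Flesca, and Furfaro 2019).

Popescu and Wallner (2024) showed that the counting problems behind the two tasks are complete for different classes, $\#\mathrm P$ and $\#\cdot\mathrm{NP}$. Their Theorem 6 states that P-Ext under complete semantics is fixed-parameter tractable in the tree-width $k$. A row in their dynamic program records a subframework on a bag, so a table can have $2^{\Theta(k^2)}$ rows. They proposed an algorithm for P-Acc as future work, and identified the obstacle: a subframework must be counted once, however many of its extensions contain the argument.

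We give algorithms for both tasks together with matching lower bounds. The lower bounds assume the Exponential Time Hypothesis (ETH) or its strong form (SETH). Arguments and attacks are independent throughout. Our contributions are the following.

- We solve P-Ext under complete semantics with $O(3^k kn)$ arithmetic operations, given a tree-decomposition of width $k$. Under SETH, no smaller base suffices even to approximate the answer within a factor $2^n$.
- We solve P-Acc with $2^{O(3^k/\sqrt k)}n$ operations under stable semantics, and with $2^{O(4^k/\sqrt k)}n$ operations under admissible, complete, and preferred semantics. Under ETH, these exponents have the optimal order of growth, including the factor $1/\sqrt k$.
- We extend P-Ext to preferred semantics, where the optimal dependence under ETH is again $2^{\Theta(4^k/\sqrt k)}$.
- For acyclic PAFs with a given decomposition, we solve P-Acc with $O(3^k kn)$ operations, and the base is again optimal under SETH.

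Under these hypotheses, the gap between the two tasks for complete semantics is thus a full exponential in the tree-width. Section 7 compares the results with earlier work. The supplement at the end contains the proofs of the lower bounds.

## 2 Background

An AF is a pair $(A,R)$, where $A$ is a finite set of arguments and $R\subseteq A\times A$ is a set of attacks. Self-attacks are allowed. We also write $y\to x$ for an attack $(y,x)$. A set attacks $x$ if one of its members does, and it defends $x$ if it attacks every attacker of $x$.

**Definition 1.** A set $S\subseteq A$ is *conflict-free* if it attacks none of its members. A conflict-free set is

- *admissible* ($\mathit{adm}$) if it defends all its members;
- *complete* ($\mathit{com}$) if it is admissible and contains every argument it defends;
- *preferred* ($\mathit{prf}$) if it is an inclusion-maximal admissible set;
- *stable* ($\mathit{stb}$) if it attacks every argument outside it.

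We use three facts from Dung (1995). Stable extensions are preferred, and preferred extensions are complete. Every admissible set is contained in a preferred extension. An acyclic AF has exactly one complete extension, which is also stable.

**Definition 2.** A PAF is a triple $F=(A,R,P)$, where $(A,R)$ is an AF and $P:A\cup R\to[0,1]$. Each $z\in A\cup R$ has an independent coin that succeeds with probability $P(z)$. Let $\omega\subseteq A\cup R$ be the set of successes. The subframework $F_\omega$ consists of the arguments in $\omega$, called *present*, and the attacks in $\omega$ between present arguments.

An element of probability 1 is *certain*. Probabilities are rational numbers written in binary, and $n=|A|$. The notation $O^*$ hides factors polynomial in the input length.

**Definition 3.** For a semantics $\sigma$, a set $S\subseteq A$, and an argument $q\in A$, let
$$P^{ext}_\sigma(F,S)=\Pr[S\in\sigma(F_\omega)],\qquad P^{acc}_\sigma(F,q)=\Pr[\,q\in E\text{ for some }E\in\sigma(F_\omega)\,].$$

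By the facts above, $P^{acc}_{adm}=P^{acc}_{com}=P^{acc}_{prf}$. Both $P^{ext}_{adm}$ and $P^{ext}_{stb}$ can be computed in polynomial time (Fazzinga, Flesca, and Parisi 2015).

**Example 1.** Let $A=\{a,b,c\}$ with attacks $a\to b$, $b\to c$, and $c\to b$. Let $c$ and the attack $a\to b$ have probability $1/2$, and let everything else be certain. The set $\{a\}$ is complete when exactly one of the two uncertain coins succeeds. It is preferred only when the successful coin is that of $a\to b$. Hence $P^{ext}_{com}(F,\{a\})=1/2$ and $P^{ext}_{prf}(F,\{a\})=1/4$.

**Tree-Decompositions.** A tree-decomposition of $F$ is a tree with a bag $B_t\subseteq A$ at each node $t$. The ends of each attack share a bag, and the bags containing any given argument form a non-empty subtree. The width is the largest bag size minus one, and the tree-width is the least possible width. If the tree is a path, we speak of a path-decomposition. We assume that the width $k$ is at least 1.

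In polynomial time, a decomposition can be turned into a *nice* one of the same width with $O(kn)$ nodes (see Cygan et al. 2015, Chapter 7). It is rooted, the root and the leaves have empty bags, and every inner node has one of four types.

- An *introduction node* adds one argument to the bag of its child.
- A *forget node* removes one argument from the bag of its child.
- An *attack node* has the bag of its child and is marked with an attack whose ends lie in that bag. Each attack marks exactly one node.
- A *join node* has two children, both with the same bag as itself.

Let $V_t$ be the union of the bags in the subtree of $t$, let $D_t=V_t\setminus B_t$, and let $R_t$ be the set of attacks marking nodes of that subtree. If $x\in D_t$, all attacks incident with $x$ lie in $R_t$. If $t$ introduces $x$, none of them does. At a join node with children $t_1,t_2$ we have $V_{t_1}\cap V_{t_2}=B_t$, and $D_t$ and $R_t$ are the disjoint unions of the corresponding sets of the children.

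**Hypotheses.** ETH and SETH are the standard hypotheses on the running time of satisfiability algorithms (Impagliazzo and Paturi 2001). We use them through two known consequences.

- **(H1)** Under ETH, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001).
- **(H2)** Under SETH, for every $\varepsilon>0$ there is a constant $\rho$ such that constraint satisfaction with $N$ variables over $\{0,1,2\}$, and at most $\rho$ variables per constraint, cannot be decided in time $O^*((3-\varepsilon)^N)$ (Lampis 2020, Theorem 2).

## 3 Complexity Results for Probabilistic AFs

We begin with lower bounds. A number $\tilde p$ approximates $p$ within a factor $f$ if $p/f\le\tilde p\le fp$.

**Theorem 1.** *Assume SETH and let $\varepsilon>0$. No algorithm that is given a PAF and a path-decomposition of width $k$ approximates $P^{ext}_{com}(F,\emptyset)$ within a factor $2^n$ in time $O^*((3-\varepsilon)^k)$. This holds even if all attacks are certain.*

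For exact computation, this lower bound already follows from a theorem of Focke et al. (2023), as explained in Section 7. Theorem 1 shows that giving up precision does not help.

The other tasks are exponentially harder. Put
$$d_{stb}=3,\qquad d_{adm}=d_{com}=d_{prf}=4 .$$

**Theorem 2.** *Assume ETH.*

*(a) For $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{stb}\}$, no algorithm decides whether $P^{acc}_\sigma(F,q)=1$ in time $O^*\big(2^{o(d_\sigma^k/\sqrt k)}\big)$.*

*(b) No algorithm decides whether $P^{ext}_{prf}(F,\emptyset)>0$ in time $O^*\big(2^{o(4^k/\sqrt k)}\big)$.*

*Both statements hold even if a path-decomposition of width $k$ is given, all attacks are certain, and every argument has probability $1/2$ or $1$.*

The proof uses a separator of $\ell$ arguments to test whether its two sides have chosen the same item from a list of length $\Omega(d_\sigma^\ell/\sqrt\ell)$. The rest of the construction adds only a constant to the width. This is essential, since losing even a constant factor in the width would change the base $d_\sigma$.

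Our algorithms match these bounds. The first sharpens Theorem 6 of Popescu and Wallner (2024). All arithmetic operations below are on rational numbers of polynomial length.

**Theorem 3.** *Given a PAF, a set $S$, and a tree-decomposition of width $k$, one can compute $P^{ext}_{com}(F,S)$ with $O(3^k kn)$ arithmetic operations, and in time $O^*(3^k)$.*

**Theorem 4.** *Let $F$ be a PAF of tree-width $k$.*

*(a) For $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{stb}\}$, one can compute $P^{acc}_\sigma(F,q)$ with $2^{O(d_\sigma^k/\sqrt k)}\,n$ operations.*

*(b) One can compute $P^{ext}_{prf}(F,S)$ with $2^{O(4^k/\sqrt k)}\,n$ operations.*

Theorem 4 needs no decomposition as input, since an optimal one can be found in time $2^{O(k^3)}n$ (Bodlaender 1996).

## 4 Preprocessing Probabilistic AFs

We first reduce P-Ext to the case $S=\emptyset$. For $x\notin S$, let
$$\alpha_x=\prod_{s\in S,\ (s,x)\in R}(1-P(s,x)),\qquad \beta_x=\prod_{s\in S,\ (x,s)\in R}(1-P(x,s)),$$
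and $\gamma_x=1-P(x)\alpha_x(1-\beta_x)$. Put
$$\gamma=\prod_{s\in S}P(s)\prod_{r\in R\cap(S\times S)}(1-P(r))\prod_{x\notin S}\gamma_x .$$
If $\gamma>0$, the *reduct* $F^S$ is the PAF on $A\setminus S$ that keeps the attacks among these arguments with their probabilities, and gives each argument $x$ the probability $P(x)\alpha_x\beta_x/\gamma_x$.

**Proposition 5.** *Let $\sigma\in\{\mathit{com},\mathit{prf}\}$. If $\gamma=0$, then $P^{ext}_\sigma(F,S)=0$. Otherwise*
$$P^{ext}_\sigma(F,S)=\gamma\cdot P^{ext}_\sigma(F^S,\emptyset).$$

*Proof.* Group the coins into disjoint blocks. One block holds the arguments of $S$ and the attacks inside $S$. For each $x\notin S$, one block holds $x$ and the attacks between $x$ and $S$. The last block holds the attacks inside $A\setminus S$.

The set $S$ is admissible in $F_\omega$ exactly when it is present and conflict-free and, for each $x\notin S$, the following event does not occur: $x$ is present, attacks $S$, and is not attacked by $S$. These are conditions on separate blocks, and the one for $x$ holds with probability $\gamma_x$. So $S$ is admissible with probability $\gamma$, which settles the case $\gamma=0$.

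Otherwise, condition on $S$ being admissible. The blocks remain independent. Let $X$ be the set of present arguments outside $S$ that $S$ does not attack. Then $x\in X$ exactly when $x$ is present and all attacks between $x$ and $S$ fail. This has conditional probability $P(x)\alpha_x\beta_x/\gamma_x$. Hence the restriction $G$ of $F_\omega$ to $X$ is distributed as the random subframework of $F^S$.

It remains to show that $S\in\sigma(F_\omega)$ if and only if $\emptyset\in\sigma(G)$. There are no attacks between $S$ and $X$, and every present argument outside $S\cup X$ is attacked by $S$.

Since $S$ is conflict-free, it defends no argument that it attacks. It defends $x\in X$ exactly when $x$ has no attacker in $X$. This proves the claim for complete semantics.

If $Y$ is admissible in $G$, then $S\cup Y$ is admissible in $F_\omega$. Conversely, let $E\supseteq S$ be admissible in $F_\omega$. Then $E\setminus S\subseteq X$, and this set is admissible in $G$ because $S$ attacks nothing in $X$. This proves the claim for preferred semantics. ∎

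**Example 2.** For $S=\{a\}$ in Example 1, we get $\gamma=1$. The reduct consists of $b$ and $c$, which attack each other and have probability $1/2$ each. The empty set is complete when both or neither are present. It is preferred when neither is present.

The reduct is computed with $O(|A|+|R|)=O(kn)$ operations, and a decomposition of $F$ restricts to one of $F^S$.

## 5 Tree-Decomposition-based Algorithms

### 5.1 Complete Extensions

We express the probability as a sum over colorings with three colors. Such sums are evaluated by standard variable elimination.

**Lemma 6.** *Suppose each argument $x$ has a rational weight function $w_x$ on $\{0,1,2\}$, and each attack $r$ has a rational weight function $f_r$ on $\{0,1,2\}^2$. Given a tree-decomposition of width $k$, the sum*
$$\sum_{c:A\to\{0,1,2\}}\ \prod_{x\in A}w_x(c(x))\prod_{(y,x)\in R}f_{(y,x)}(c(y),c(x))$$
*can be computed with $O(3^k kn)$ arithmetic operations, and in time $O^*(3^k)$.*

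*Proof.* Use a nice decomposition. For each coloring of $B_t$, store the sum, over its extensions to $V_t$, of the product of the weights of the elements of $D_t\cup R_t$.

A leaf stores 1. An introduction node copies the entries of its child. An attack node multiplies them by $f_r$. A forget node for $x$ sums over the three colors of $x$, weighted by $w_x$. A join node multiplies the tables of its children entrywise. The root stores the required sum.

Each node takes $O(3^k)$ operations. Every entry is a sum of at most $3^n$ products of weights of distinct elements, so its length is polynomial. ∎

*Proof of Theorem 3.* By Proposition 5, assume $S=\emptyset$. The empty set is complete exactly when no present argument is unattacked. By inclusion–exclusion,
$$P^{ext}_{com}(F,\emptyset)=\sum_{Y\subseteq A}(-1)^{|Y|}\Pr[\text{all of }Y\text{ is present and unattacked}].$$
Splitting by the set $X\supseteq Y$ of present arguments gives
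$$\sum_{Y\subseteq X\subseteq A}(-1)^{|Y|}\prod_{x\in X}P(x)\prod_{x\notin X}(1-P(x))\prod_{(y,x)\in R\cap(X\times Y)}(1-P(y,x)).$$
Color $A\setminus X$ with 0, $X\setminus Y$ with 1, and $Y$ with 2. The sum then has the form in Lemma 6. The weights $w_x(0),w_x(1),w_x(2)$ are $1-P(x),\,P(x),\,-P(x)$. The weight of $(y,x)$ is $1-P(y,x)$ if $c(y)\ge1$ and $c(x)=2$, and is 1 otherwise. ∎

### 5.2 Acceptance

It suffices to treat $\sigma\in\{\mathit{adm},\mathit{stb}\}$. Let $\Lambda=\{\mathsf I,\mathsf O,\mathsf U\}$ for $\mathit{adm}$ and $\Lambda=\{\mathsf I,\mathsf O\}$ for $\mathit{stb}$. Then $d:=d_\sigma=|\Lambda|+1$.

We use the labels "in", "out", and "undecided" of Caminada and Gabbay (2009), and treat absent arguments as "out". A labeling $L:A\to\Lambda$ is *valid* for $\omega$ if it satisfies the following.

- **(V1)** For each attack $(y,x)\in\omega$: if $L(x)=\mathsf I$, then $L(y)=\mathsf O$.
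- **(V2)** For each argument $x$: if $x\notin\omega$, then $L(x)=\mathsf O$; if $x\in\omega$ and $L(x)=\mathsf O$, then $x$ is *witnessed*, meaning that $L(y)=\mathsf I$ for some $(y,x)\in\omega$; and if $x=q$, then $L(x)=\mathsf I$.

**Lemma 7.** *Some $E\in\sigma(F_\omega)$ contains $q$ if and only if some labeling is valid for $\omega$.*

*Proof.* Given $E$, label its members $\mathsf I$. Label the absent arguments and those attacked by $E$ with $\mathsf O$, and the rest with $\mathsf U$. Admissibility gives (V1), and (V2) holds by construction. If $E$ is stable, $\mathsf U$ is not used.

Conversely, let $L$ be valid and $E=L^{-1}(\mathsf I)$. By (V2), $E$ is present and contains $q$, and it attacks every present argument labeled $\mathsf O$. By (V1), all attackers of $E$ are labeled $\mathsf O$. So $E$ is admissible, and it is stable if $\mathsf U$ is not used. ∎

To count each outcome once, we group outcomes by the set of all partial solutions they allow.

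**Definition 4.** Let $t$ be a node and $\omega\subseteq D_t\cup R_t$. The *profile* $\Phi_t(\omega)$ is the set of pairs $(L,W)$, with $L:B_t\to\Lambda$ and $W\subseteq L^{-1}(\mathsf O)$, for which $L$ has an extension to $V_t$ that satisfies (V1), satisfies (V2) on $D_t$, and witnesses every member of $W$.

The set $W$ need not contain all witnessed arguments of the bag. So for fixed $L$, the sets $W$ with $(L,W)\in\Phi_t(\omega)$ form a family closed under taking subsets. This is the source of the factor $1/\sqrt k$.

**Lemma 8.** *A node whose bag has $b$ arguments has at most $3^{\sqrt2\,d^b/\sqrt{b+1}}$ different profiles.*

*Proof.* Hansel (1966) proved that a $j$-element set has at most $3^{\binom j{\lfloor j/2\rfloor}}$ subset-closed families of subsets. Moreover, $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt{j+1}$. Exactly $a_j=\binom bj(d-2)^{b-j}$ labelings of the bag use $\mathsf O$ on $j$ arguments. So the base-3 logarithm of the number of profiles is at most $\sum_j a_j2^j/\sqrt{j+1}$. We have $\sum_ja_j2^j=d^b$ and
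$$\sum_j\frac{a_j2^j}{j+1}=\frac1{2(b+1)}\sum_{j=0}^b\binom{b+1}{j+1}2^{j+1}(d-2)^{b-j}\le\frac{d^{b+1}}{2(b+1)}.$$
The Cauchy–Schwarz inequality and $d\le4$ give the bound. ∎

The profile of a node is determined by the profiles of its children and at most one new coin. A leaf has the profile $\{(\emptyset,\emptyset)\}$. The other nodes are handled as follows.

**Introduction Nodes.** If $x$ is introduced, extend $L$ in each pair by every possible label of $x$, and keep $W$. This is correct because no attack in $R_t$ is incident with $x$.

**Attack Nodes.** Let the attack be $(y,x)$. If its coin fails, the profile is unchanged. If it succeeds, first discard the pairs with $L(x)=\mathsf I$ and $L(y)\ne\mathsf O$. Then, for each remaining pair with $L(y)=\mathsf I$ and $L(x)=\mathsf O$, add $(L,W\cup\{x\})$.

The first step enforces (V1), and every resulting pair belongs to the new profile. Conversely, a pair $(L,W)$ of the new profile arises from $(L,W\setminus\{x\})$ if $L(y)=\mathsf I$, and from $(L,W)$ otherwise.

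**Forget Nodes.** Let $x$ be forgotten. Discard a pair if any of the following holds:

- $x=q$ and $L(x)\neq\mathsf I$;
- the coin of $x$ fails and $L(x)\ne\mathsf O$;
- the coin of $x$ succeeds, $L(x)=\mathsf O$, and $x\notin W$.

Then remove $x$ from the remaining pairs. These tests enforce (V2) for $x$. No pair of the new profile is missed, since a labeling that witnesses $x$ also yields a pair with $x\in W$ in the child's profile.

**Join Nodes.** Form all pairs $(L,W_1\cup W_2)$ with $(L,W_1)$ in the first profile and $(L,W_2)$ in the second. Extensions of $L$ to $V_{t_1}$ and $V_{t_2}$ can be combined, since they overlap only in $B_t$. Conversely, an extension to $V_t$ restricts to both sides. All attacks on a forgotten argument lie on its own side, and each member of $W$ is witnessed on at least one side.

*Proof of Theorem 4.* (a) At each node $t$, store a table that lists each profile with its probability over the coins of $D_t\cup R_t$. Compute the tables bottom-up by the rules above.

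At an attack or forget node, the new coin is independent of the child's coins. Each row therefore produces two rows, whose probabilities are multiplied by the success and failure probabilities of the coin. At a join node, the children depend on disjoint sets of coins. We combine every two rows and multiply their probabilities. At every node, rows with the same profile are merged by addition.

At the root, the profile is non-empty exactly when a valid labeling exists. By Lemma 7, its probability is $P^{acc}_\sigma(F,q)$.

By Lemma 8, each table has $2^{O(d^k/\sqrt k)}$ rows. A node processes at most quadratically many pairs of rows, each in time $2^{O(k)}$, and there are $O(kn)$ nodes. All entries are probabilities whose denominators divide the product of the input denominators.

(b) By Proposition 5, assume $S=\emptyset$. Add certain arguments $q$ and $z$, and certain attacks $z\to z$, $z\to q$, and $x\to z$ for every $x\in A$. Call the result $F'$. Its tree-width is at most $k+1$.

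The admissible sets containing $q$ in a subframework of $F'$ are exactly the sets $E\cup\{q\}$ with $E$ non-empty and admissible in the corresponding subframework of $F$. Hence $P^{ext}_{prf}(F,\emptyset)=1-P^{acc}_{adm}(F',q)$, and (a) applies. ∎

## 6 Extensions

Counting the subframeworks that accept an argument remains $\#\mathrm P$-hard for acyclic PAFs (Popescu and Wallner 2024, Theorem 5). In terms of tree-width, however, acyclicity removes one exponential.

**Theorem 9.** *Let $F$ be an acyclic PAF given with a tree-decomposition of width $k$, and let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{stb}\}$. Then $P^{acc}_\sigma(F,q)$ can be computed with $O(3^k kn)$ arithmetic operations. Under SETH, for no $\varepsilon>0$ can one decide in time $O^*((3-\varepsilon)^k)$ whether it is positive.*

*Proof.* The lower bound is proved in Supplement A. For the algorithm, note that each $F_\omega$ has a unique stable extension, and $q$ is accepted exactly when it lies in this extension.

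A set $E$ is stable in $F_\omega$ if and only if the following holds for each $x\in A$: we have $x\in E$ exactly when $x\in\omega$ and all attacks from $E$ to $x$ fail. The conditions for different $x$ involve disjoint sets of coins. With $\pi_x(E)=P(x)\prod_{y\in E,\,(y,x)\in R}(1-P(y,x))$, we obtain
$$P^{acc}_\sigma(F,q)=\sum_{E\ni q}\ \prod_{x\in E}\pi_x(E)\prod_{x\notin E}(1-\pi_x(E)).$$
Expand the last product. Give $x$ color 2 if $x\in E$, color 1 if it contributes $-\pi_x(E)$, and color 0 if it contributes 1. Lemma 6 now applies with $w_x=(1,-P(x),P(x))$ for $x\ne q$ and $w_q=(0,0,P(q))$. The weight of $(y,x)$ is $1-P(y,x)$ if $c(y)=2$ and $c(x)\ge1$, and is 1 otherwise. ∎

Our results also apply to incomplete AFs, where elements are marked as uncertain without being given probabilities (Baumeister et al. 2021). Give every uncertain element probability $1/2$. An argument is then credulously accepted in every completion exactly when its acceptance probability is 1. For the four semantics above, Theorems 2(a) and 4(a) show that this problem has dependence $2^{\Theta(d_\sigma^k/\sqrt k)}$ on the tree-width, assuming ETH.

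## 7 Discussion

The closest earlier work is that of Popescu and Wallner (2024). Dynamic programming for ordinary AFs was developed by Dvořák, Pichler, and Woltran (2012). Fichte, Hecher, and Meier (2024) count stable and admissible extensions with $3^k$ and $4^k$ states per bag, and our pairs $(L,W)$ are states of this kind. Bistarelli et al. (2025) give algorithms for acyclic PAFs in terms of other parameters.

Fixed-parameter tractability of P-Acc, without a tight bound, also follows from general results on monadic second-order queries over probabilistic structures (Amarilli, Bourhis, and Senellart 2015). Double-exponential upper and lower bounds are known for related quantified and projected problems (Lampis and Mitsou 2017; Lampis, Mengel, and Mitsou 2018; Fichte, Hecher, and Meier 2024). These have the form $2^{2^{\Theta(k)}}$, which does not distinguish stable from admissible semantics. Theorems 2 and 4 determine the exponent itself up to a constant factor. Sperner families were used in double-exponential lower bounds by Foucaud et al. (2024), and our words in Supplement B play a similar role.

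One special case of P-Ext was known in other terms. Suppose that attacks are certain, symmetric, and irreflexive, and that all arguments have probability $1/2$. Then $2^nP^{ext}_{com}(F,\emptyset)$ counts the vertex sets that induce no isolated vertex. For this generalized domination problem, van Rooij (2021) gives an $O^*(3^k)$ algorithm. Focke et al. (2023, Theorem 1.4) exclude a smaller base for exact counting, under the counting version of SETH. Theorem 3 covers all PAFs, and Theorem 1 covers approximation.

Several ingredients are adapted from elsewhere. The signed expansions in Theorems 3 and 9 are of the kind used for noisy-OR networks (Heckerman 1989; Díez and Galán 2003). Proposition 5 combines the product formula for admissibility (Fazzinga, Flesca, and Parisi 2015) with the reduct of an AF (Baumann, Brewka, and Ulbricht 2020). The repetition of constraints in Supplement A follows Lokshtanov, Marx, and Saurabh (2018).

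We have not treated grounded, semi-stable, or stage semantics on cyclic PAFs, and we have not determined the constant factors in the exponents of Theorem 4. An experimental comparison of Theorem 3 with the existing implementation would also be of interest.

## Supplement A: Proof of Theorem 1 and the Lower Bound of Theorem 9

Take an instance as in (H2), with $N$ variables and $m$ constraints. Write out the list of constraints $2N+1$ times. Call each copy a *round*, and call the resulting $H=(2N+1)m$ positions *steps*.

An *option* of step $i$ is a pair consisting of $i$ and a satisfying assignment of the constraint at that step. A *link* is a triple $e=(v,i,i')$ with $i<i'$, where the variable $v$ occurs at steps $i$ and $i'$ and at no step between them. For such a link, define three sets:

- $Q_e$ contains the options of step $i$ with $v=0$ and the options of step $i'$ with $v=2$;
- $Q_e^-$ contains the options of step $i$ with $v\ne2$;
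- $Q_e^+$ contains the options of step $i'$ with $v\ne0$.

A set $X$ of options is *good* if it has exactly one option of each step and, for each link $e$, it meets $Q_e$ or it meets both $Q_e^-$ and $Q_e^+$.

**Lemma 10.** *A good set exists if and only if the instance is satisfiable.*

*Proof.* Suppose the options chosen at steps $i$ and $i'$ give $v$ the values $a$ and $b$. The condition for the link says that $a=0$, or $b=2$, or both $a\ne2$ and $b\ne0$. This is equivalent to $a\le b$. So a satisfying assignment yields a good set.

Conversely, in a good set the value of each variable never decreases. At most $2N$ links therefore have $a<b$, and some round contains both steps of no such link. The options chosen in that round agree on all variables and satisfy all constraints. ∎

All attacks in the next two constructions are certain.

**Complete Extensions.** The PAF has the following arguments:

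- each option, as a self-attacking argument of probability $\delta$;
- for each step $i$, a certain argument $g_i$, attacked by the options of that step;
- for each link $e$, an argument $z_e$ of probability $1/2$, attacked by the members of $Q_e$;
- for each link $e$ and each sign, a certain argument $z_e^\pm$, attacked by $z_e$ and by the members of $Q_e^\pm$.

Let $n$ be the number of arguments, put $\delta=2^{-4n-1}$, and let $p=P^{ext}_{com}(F,\emptyset)$. Recall that $\emptyset$ is complete exactly when every present argument is attacked.

Suppose $X$ is good. Let the present options be those in $X$, and let $z_e$ be present exactly when $X$ meets $Q_e$. Then every present argument is attacked, so $p\ge\delta^H2^{-n}$.

Conversely, suppose $\emptyset$ is complete and the set $X$ of present options has at most $H$ members. The arguments $g_i$ force exactly one option per step. If $z_e$ is present, $X$ meets $Q_e$. If it is absent, $X$ meets both $Q_e^-$ and $Q_e^+$. So $X$ is good. For an unsatisfiable instance, at least $H+1$ options must therefore be present, and a union bound gives $p\le2^n\delta^{H+1}$.

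An approximation within a factor $2^n$ is thus at least $\delta^H2^{-2n}$ for satisfiable instances, and at most $\delta^H2^{-2n-1}$ for unsatisfiable ones.

**Acyclic PAFs.** Modify the construction as follows.

- Remove the self-attacks, give each option probability $1/2$, and make all other arguments certain, including those added below.
- Replace each attack $z_e\to z_e^\pm$ by a path $z_e\to y_e^\pm\to z_e^\pm$ through a new argument.
- For each option $o$, add an argument $\bar o$ attacked by $o$. For any two distinct options $o,o'$ of the same step, add an argument $h_{o,o'}$ attacked by $\bar o$ and $\bar o'$.
- Add an argument $q$, attacked by all $g_i$, all $h_{o,o'}$, and all $z_e^\pm$.

This PAF is acyclic. Let $X$ be the set of present options, and let $E$ be the unique stable extension. Then $g_i\in E$ exactly when $X$ has no option of step $i$. Also, $h_{o,o'}\in E$ exactly when $o,o'\in X$. Finally, $z_e^\pm\in E$ exactly when $X$ misses both $Q_e$ and $Q_e^\pm$. Hence $q\in E$ exactly when $X$ is good, and the acceptance probability is positive exactly when the instance is satisfiable.

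**Width.** In both constructions, use one bag for each step $j$. It contains those of the following arguments that exist:

- $q$, $g_j$, the options of step $j$, and their arguments $\bar o$ and $h_{o,o'}$;
- $z_e^-,y_e^-$ for the links starting at $j$, and $z_e^+,y_e^+$ for the links ending at $j$;
- $z_e$ for all links $e=(v,i,i')$ with $i\le j\le i'$.

These bags form a path-decomposition. The last item contributes at most $N+\rho$ arguments, and the others contribute a number that depends only on $\rho$. So the width is $N+O(1)$. Both constructions take polynomial time, and an $O^*((3-\varepsilon)^k)$ algorithm for either problem contradicts (H2). ∎

## Supplement B: Proof of Theorem 2

Let $\varphi$ be a 3-CNF formula with $m$ clauses and $\#\varphi$ models, in which every variable occurs. Take $d=3$ for stable semantics and $d=4$ for admissible semantics. Complete and preferred acceptance coincide with the admissible case.

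**Terms.** For each occurrence $o$ of a literal $l_o$ in $\varphi$, introduce a variable $y_o$. Let $\nu$ be the total number of old and new variables. A *term* is a pair consisting of a left and a right condition. It is true if both conditions are true. We use the terms

- $(l_o,\neg y_o)$ and $(\neg l_o,y_o)$ for each occurrence $o$, and
- $(\top,\bigwedge_{o\in C}\neg y_o)$ for each clause $C$.

There are $M\le7m$ terms. All of them are false exactly when each $y_o$ has the value of $l_o$ and $\varphi$ is satisfied. So exactly $\#\varphi$ of the $2^\nu$ assignments make all terms false.

**Words.** Use the alphabet $\{\mathsf I,+,-\}$ if $d=3$, and $\{\mathsf I,+,-,\mathsf U\}$ if $d=4$. For a word $w$, let $w^+$ and $w^-$ be the sets of positions with letters $+$ and $-$. The *balance* of $w$ is $|w^+|-|w^-|$. Its *mirror* is obtained by exchanging $+$ and $-$.

The balance of a uniformly random word of length $\ell$ has mean 0 and variance at most $\ell$. By Chebyshev's inequality, with probability at least $3/4$ it lies in $(-2\sqrt\ell,2\sqrt\ell)$. This interval contains at most $5\sqrt\ell$ integers. So at least $d^\ell/(7\sqrt\ell)$ words share one balance.

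Choose the least $\ell\ge1$ with $d^\ell/(7\sqrt\ell)\ge M$. Then
$$d^\ell/\sqrt\ell=O(m).\tag{1}$$
Assign distinct words of length $\ell$, all of the same balance, to the terms. They can be found in polynomial time by listing all $d^\ell$ words.

**Construction.** For each of the $\nu$ variables $v$, create arguments $v$ and $\bar v$ with an attack $v\to\bar v$. The arguments $v$ have probability $1/2$. All other arguments, and all attacks, are certain. We identify subframeworks with assignments, where present means true.

Create arguments $q,x_1,\dots,x_\ell$, which are shared by two gadgets. Each gadget is built from a list $(\psi_1,u_1),\dots,(\psi_M,u_M)$ of conditions and words.

- The left list pairs the left condition of each term with its word. Entries that mention the same variable of $\varphi$ are consecutive.
- The right list pairs the right condition of each term with the mirror of its word. Entries from the same clause are consecutive.

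Each gadget has its own arguments $s_i,\bar s_i,p_i,\bar p_i$ for $1\le i\le M$. The argument $s_i$ selects entry $i$, and $p_i$ says that none of the first $i$ entries is selected. The attacks are as follows.

1. For all $i$, add $s_i\to\bar s_i$, $\bar s_i\to s_i$, $s_i\to p_i$, and $p_i\to\bar p_i$. For $i>1$, add $\bar p_{i-1}\to s_i$ and $\bar p_{i-1}\to p_i$. Add $p_M\to q$.
2. If $\psi_i$ contains the literal $v$, add $\bar v\to s_i$. If it contains $\neg v$, add $v\to s_i$.
3. For each position $j$, add the attacks given by the letter $u_i[j]$ in the table below. Here $c_{ij}$ is a new argument of the gadget.

| $u_i[j]$ | attacks |
|---|---|
| $+$ | $s_i\to x_j$ |
| $-$ | $x_j\to s_i$ |
| $\mathsf I$ | $x_j\to c_{ij}$, $\ c_{ij}\to s_i$ |
| $\mathsf U$ | $\bar s_i\to c_{ij}$, $\ c_{ij}\to c_{ij}$, $\ c_{ij}\to x_j$ |

Call the resulting PAF $F$. It has $O(m\log m)$ arguments.

**Lemma 11.** *If $q$ lies in an admissible set $E$ of a subframework, then some term is true.*

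*Proof.* Consider one gadget. Since $q\in E$, the set $E$ attacks $p_M$. If $E$ attacks $p_i$, then either $s_i\in E$, or $i>1$ and $\bar p_{i-1}\in E$. In the latter case $E$ attacks $p_{i-1}$. By descending induction, some $s_i$ lies in $E$.

If $i>1$ and $E$ contains $s_i$ or $p_i$, then $E$ attacks $\bar p_{i-1}$, so $p_{i-1}\in E$. Thus $s_i\in E$ implies $p_h\in E$, and hence $s_h\notin E$, for all $h<i$. So exactly one $s_i$ of the gadget lies in $E$.

Its condition $\psi_i$ is true. Indeed, an attack $\bar v\to s_i$ can be countered only if $v$ is present. An attack $v\to s_i$ cannot be countered, so in that case $v$ is absent.

Now consider the letter $u_i[j]$.

- If it is $\mathsf I$, then $E$ attacks $c_{ij}$, so $x_j\in E$.
- If it is $+$ or $-$, then $x_j\notin E$ by conflict-freeness.
- If it is $\mathsf U$, then $x_j\notin E$. Otherwise $E$ would have to contain an attacker of $c_{ij}$, but $\bar s_i$ conflicts with $s_i$ and $c_{ij}$ attacks itself.

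Moreover, if the letter is $-$, then $E$ attacks $x_j$. The attackers of $x_j$ are self-attacking arguments and selectors with letter $+$ at position $j$. So the entry selected in the other gadget has $+$ at position $j$.

Let $w$ and $w'$ be the unmirrored words of the terms selected on the left and on the right. Both have $\mathsf I$ exactly at the positions $j$ with $x_j\in E$. The previous paragraph, applied to both gadgets, gives $w^-\subseteq w'^-$ and $w'^+\subseteq w^+$. Since the balances are equal, both inclusions are equalities. Hence $w=w'$. The two gadgets select the same term, and both of its conditions are true. ∎

**Lemma 12.** *If some term is true, then $q$ lies in an admissible set of the subframework. If $d=3$, it lies in a stable extension.*

*Proof.* Let $w$ be the word of a true term. In each gadget, let $a$ denote the index of this term in that gadget's list. Define disjoint sets $E$ and $Z$ by the following table, whose last three rows apply to each gadget.

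| in $E$ | in $Z$ |
|---|---|
| $q$; each present $v$; $\bar v$ for absent $v$ | $\bar v$ for present $v$ |
| $x_j$ with $w[j]=\mathsf I$ | $x_j$ with $w[j]\in\{+,-\}$ |
| $s_a$; $\bar s_i$ for $i\ne a$ | $\bar s_a$; $s_i$ for $i\ne a$ |
| $p_i$ for $i<a$; $\bar p_i$ for $i\ge a$ | $\bar p_i$ for $i<a$; $p_i$ for $i\ge a$ |
| $c_{ij}$ with $u_i[j]=\mathsf I$ and $w[j]\in\{+,-\}$ | $c_{ij}$ with $u_i[j]=w[j]=\mathsf I$; $c_{ij}$ with $u_i[j]=\mathsf U$ and $i\ne a$ |

First, $E$ attacks every member of $Z$.

- The argument $\bar v$ is attacked by $v$, and $x_j$ is attacked by $s_a$ in the gadget where $u_a[j]=+$.
- The arguments $\bar s_a$ and $p_a$ are attacked by $s_a$, and $s_i$ for $i\ne a$ is attacked by $\bar s_i$.
- For $i>a$, the argument $p_i$ is attacked by $\bar p_{i-1}$. For $i<a$, the argument $\bar p_i$ is attacked by $p_i$.
- An argument $c_{ij}\in Z$ is attacked by $x_j$ if $u_i[j]=\mathsf I$, and by $\bar s_i$ if $u_i[j]=\mathsf U$.

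Second, every present attacker of a member of $E$ lies in $Z$.

- The attackers of $q$ are the two arguments $p_M$. The variable arguments in $E$ have no present attacker.
- The attackers of $x_j\in E$ are arguments $s_i$ with $u_i[j]=+$ and arguments $c_{ij}$ with $u_i[j]=\mathsf U$. In both cases $i\ne a$, because $u_a[j]=\mathsf I$.
- The present attackers of $s_a$ are $\bar s_a$, $\bar p_{a-1}$ (if $a>1$), arguments $x_j$ with $u_a[j]=-$, arguments $c_{aj}$ with $u_a[j]=\mathsf I$, and arguments $\bar v$ with $v$ present. Here we use that $\psi_a$ is true.
- For $i\ne a$, the only attacker of $\bar s_i$ is $s_i$. For $i<a$, the attackers of $p_i$ are $s_i$ and, if $i>1$, $\bar p_{i-1}$. For $i\ge a$, the only attacker of $\bar p_i$ is $p_i$.
- The only attacker of $c_{ij}\in E$ is $x_j$, and $w[j]\in\{+,-\}$.

Thus $E$ is admissible. If $d=3$, the letter $\mathsf U$ does not occur, so $E\cup Z$ contains all present arguments and $E$ is stable. ∎

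Since stable extensions are admissible, the two lemmas give
$$P^{acc}_\sigma(F,q)=1-\#\varphi/2^\nu\tag{2}$$
for $\sigma=\mathit{adm}$ when $d=4$, and for $\sigma=\mathit{stb}$ when $d=3$.

**Width.** Go through the left list and then the right list. For each entry $i$ and each position $j$, in lexicographic order, create a bag containing

- $q,x_1,\dots,x_\ell$;
- $s_i,\bar s_i,p_i,\bar p_i$, and also $\bar p_{i-1}$ and $c_{ij}$ if they exist;
- on the left, $v$ and $\bar v$ for the variable mentioned by the entry, if any;
- on the right, $y_o$ and $\bar y_o$ for the at most three occurrences $o$ in the clause of the entry.

Every attack is covered by a bag. The variables of $\varphi$ occur only on the left, and the variables $y_o$ only on the right. By the ordering of the lists, each argument occupies consecutive bags. We obtain a path-decomposition of width $k\le\ell+12$.

By (1), $d^k/\sqrt k=O(m)$. By (2), the acceptance probability is 1 exactly when $\varphi$ is unsatisfiable. An algorithm as in Theorem 2(a) would therefore decide satisfiability in time $2^{o(m)}$, contradicting (H1).

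**Preferred Extensions.** Take $d=4$. Add a certain argument $z$ that attacks every argument, including itself, and add the attack $q\to z$. All new attacks are certain. Call the result $F'$. Adding $z$ to every bag gives width at most $\ell+13$.

A non-empty admissible set in a subframework of $F'$ must attack $z$ and cannot contain it, so it contains $q$. A set that contains $q$ and not $z$ is admissible in the new subframework exactly when it is admissible in the old one. Hence $\emptyset$ is preferred exactly when $q$ was not accepted, and
$$P^{ext}_{prf}(F',\emptyset)=\#\varphi/2^\nu .$$
Theorem 2(b) follows from (1) and (H1) as before. ∎
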